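\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\ind}{\mathbb I}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon_n}
\newcommand{\rd}{r_{\mathrm{disc}}}
\newcommand{\rc}{r_{\mathrm{cont}}}
\newcommand{\MM}{\mathfrak R_n}

\title{\bf Retargeting Makes Policy Learning\\ Polynomially Easier than Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When a policy class contains an optimal policy, one may optimize over it on any
reweighted population without changing the answer. It has been unclear whether
such retargeting lowers the best achievable regret on the original population.
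We show that, with unknown propensities, it does so by a polynomial factor, and
we find the sharp rates. For covariates with $K$ levels and an arbitrary
distribution, we determine the minimax regret up to constants, jointly in the
sample size $n$, $K$, the VC dimension, and the overlap. With the last two fixed,
learning is possible exactly when $n\gg K^{2/3}$, whereas estimating the value
of a policy requires $n\gg K/\log K$. For $d$ continuous covariates with
H\"older nuisance functions and a rough density, we determine the minimax
exponent for all levels of smoothness and overlap. Whenever the total smoothness
is below $d/2$, it is strictly better than any exponent attainable for policy
evaluation, or for best-in-class learning without correct specification. Both
rates are attained by retargeting to the units that have close matches.
\end{abstract}

\noindent{\it Keywords:} individualized treatment regimes, overlap, matching,
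minimax regret.

\section{Introduction}

In much of medicine and public policy, the evidence for personalizing decisions
comes from observational records. Using them requires adjusting for confounders,
and the adjustment is believable only when the covariates are detailed. But the
finer the description of each unit, the fewer units have a counterpart that
looks the same and was treated differently. Beyond some point, the average
outcome of a policy cannot be estimated at the usual rate, or at all.

Kallus (2021a) observed that a learner may not need this average. If the policy
class contains an unconstrained optimal policy, that policy is optimal on every
reweighted population, so one may \emph{retarget} to a convenient one. He chose
the population to minimize a variance bound, and he left open a general account
of the effect on regret (his Section 5.3). Li, Li, and Luedtke (2021) gave
examples in which his weights increase regret, and the rejoinder (Kallus, 2021b)
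left the matter unresolved. The underlying question is how small regret on the
\emph{original} population can be made under correct specification, and whether
this is any smaller than what is possible otherwise.

We answer this question in two standard nonparametric models of confounding.
With $K$ covariate strata, order $K^{2/3}$ observations are necessary and
sufficient to learn a nearly optimal policy for the whole population, although
almost all strata may then be unobserved. Theorem~\ref{thm:disc} gives the full
minimax rate and explicit weights that attain it. With $d$ continuous
covariates, an $\alpha$-smooth propensity, and $\beta$-smooth outcome
regressions, suppose that $\alpha+\beta<d/2$. Policy values then cannot be
estimated with a better exponent than $(\alpha+\beta)/d$.
Theorem~\ref{thm:cont} shows that, at fixed overlap, the minimax regret has the
larger exponent
\[
\frac{\alpha+\beta+\bar s}{d+2\bar s},\qquad
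\bar s=\min(\alpha,1)+\min(\beta,1).
\]
It also gives the exponent when overlap vanishes. There, retargeting can attain
the rate of a learner who knows the propensities, at smoothness levels where no
value estimator can.

\subsection{Problem set up}

We observe $n$ independent copies of $(X,A,Y)$, with action $A\in\{0,1\}$ and
reward $Y\in[-1,1]$. We assume consistency and unconfoundedness, so that
$\mu_a(x)=\E[Y\mid A=a,X=x]$ is the mean reward of action $a$. Write
\[
\tau=\mu_1-\mu_0,\qquad \phi(x)=\Prb(A=1\mid X=x),\qquad \omega=\phi(1-\phi).
\]
We assume $\eta\le\phi\le1-\eta$, where $\eta\in(0,1/4]$ may shrink with $n$.
The learner does not know $\phi$, $\mu_0$, $\mu_1$, or the law of $X$.

A policy $\pi(x)\in[0,1]$ is the probability of taking action $1$, and its value
is $V(\pi)=\E[\mu_0(X)+\pi(X)\tau(X)]$. With $\pi^*=\ind\{\tau>0\}$, its regret is
\[
\Reg(\pi)=V(\pi^*)-V(\pi)=\E\bigl[|\tau(X)|\,|\pi(X)-\pi^*(X)|\bigr].
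\]
Regret is always measured on the population that generated the data.

Let $\Pi_0$ be a class of measurable $\{0,1\}$-valued policies. It is
\emph{well-specified} if it contains a policy with zero regret. Given a model,
the minimax regret is
\[
\MM=\inf_{\hat\pi}\ \sup_{P:\ \Pi_0\text{ is well-specified under }P}\E\Reg(\hat\pi).
\]
The infimum is over all learners, including those that randomize or return a
policy outside $\Pi_0$. For VC dimension $v\ge1$, the familiar rate with known
propensities is
\[
\eps=\sqrt{v/(n\eta)}.
\]

\subsection{Related Literature}

\paragraph{Policy learning and retargeting.}
Kitagawa and Tetenov (2018) and Athey and Wager (2021) obtain root-$n$
best-in-class regret when propensities are known or nuisances can be estimated
quickly. We focus on settings where neither holds. Changing the population for
the sake of precision goes back to Crump et al.\ (2009) and Li, Morgan, and
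Zaslavsky (2018), and its use in policy learning is due to Kallus (2021a).
Foster and Syrgkanis (2023) note that correct specification makes weighted
losses insensitive to errors in the weights. Learning a sign from within-group
comparisons also has a long history (Mantel and Haenszel, 1959; Manski, 1987).

\paragraph{Effect estimation with many strata.}
Zeng et al.\ (2024) show that the error in estimating an average effect with $K$
strata is $K/n+n^{-1/2}$ up to a logarithm. They obtain $\sqrt K/n+n^{-1/2}$
when the effect is constant. Correct specification restricts only the sign of
the effect, and our rate differs from both. The exponent $2/3$ is familiar from
closeness testing (Chan et al., 2014; Diakonikolas and Kane, 2016), from which
we borrow the device of hiding light strata among heavy ones.

\paragraph{Estimation under low smoothness.}
Robins et al.\ (2008, 2009) developed slower-than-root-$n$ theory for average
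effects, including an estimator based on close pairs. Kennedy et al.\ (2024) and
Hou and Li (2026) study conditional effects. Bonvini et al.\ (2023) study their
level sets, and hence regret, with rates that are driven by the smoothness of
$\tau$ and require an accurate estimate of the covariate density.

The work technically closest to our continuous case is Aronow and Lopatto
(2026), on estimating a constant residual variance under rough design. We use
two of their ideas: correcting close-pair differences by interpolation (which
they report Dobriban found independently), and matching moments through
separated representations of interpolating functions. When $\alpha=\beta$ and
overlap is fixed, our exponent equals theirs. The new points are that a sign
restriction suffices in place of constancy, uniformly over VC classes, and the
sharp dependence on unequal smoothness, overlap, and $v$.

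\section{Confounding on the Original Population}

\subsection{Two Models}

In the \emph{discrete model}, $X\in\{1,\dots,K\}$ and nothing further is
assumed. In particular, the stratum probabilities are arbitrary.

In the \emph{continuous model}, $X\in[0,1]^d$ has a density $p$ and, for fixed
$\alpha,\beta>0$ and $L\ge2$,
\[
1/L\le p\le L,\qquad \|\mu_0\|_\beta,\ \|\mu_1\|_\beta\le L,\qquad
\|\operatorname{logit}\phi\|_\alpha\le L\log(1/\eta).
\]
Here $\|f\|_\gamma$ is the largest among the sup norms of the derivatives of
order less than $\gamma$ and the $(\gamma+1-\lceil\gamma\rceil)$-H\"older
constants of those of order $\lceil\gamma\rceil-1$. The density need not be
smooth. The factor $\log(1/\eta)$ lets the propensity range from $\eta$ to
$1-\eta$. We write $s=\alpha+\beta$, and $\bar s$ is as in the introduction.

Lower bounds need the policy class to offer real choices. Fix $c_0>0$. We say
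that $\Pi_0$ \emph{shatters $v$ blocks} if there are disjoint sets
$B_1,\dots,B_v$ such that every assignment of one action to each set is realized
by a policy in $\Pi_0$. Each $B_j$ must contain at least $c_0K/v$ strata in the
discrete model, and be a cube of volume $c_0/v$ in the continuous model.
Piecewise constant policies give such classes with VC dimension $v$, with
$c_0=1/2$ and $c_0=2^{-d}$ respectively. Linear policies shatter $d+1$ cubes.

\subsection{The Cost of Policy Evaluation}\label{sec:eval}

The simplest evaluation problem is to estimate $V(1)-V(0)$, the contrast between
the two constant policies. Correct specification does not help with it.
Replacing $Y$ by $(Y+2A-1)/2$ turns $\tau$ into $1+\tau/2\ge0$, so it makes the
class $\{0,1\}$ well-specified while preserving the estimation problem.

In the discrete model with fixed $\eta$, Zeng et al.\ (2024, Theorem 2) show
that the minimax root-mean-square error for $V(1)$ is at least of order
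$K/(n\log n)$ when $K=O(n\log n)$. Setting control rewards to zero gives the
same bound for $V(1)-V(0)$. Up to logarithms, it also applies to choosing the
better constant policy without correct specification. Indeed, by shifting
rewards, a learner for that task can compare $V(1)-V(0)$ with any threshold, and
majority votes over $O(\log n)$ batches then give an estimator.

The next lemma is the benchmark for the continuous model. It uses standard
constructions (Robins et al., 2009; Zeng et al., 2024), and we claim no novelty
for it. All proofs are in the appendix.

\begin{lemma}\label{lem:bench}
In the continuous model, let $s<d/2$, $n\eta\ge1$, and $\delta>0$. For large
$n$, every estimator of $V(1)-V(0)$ has worst-case mean absolute error at least
\[
c\bigl(n^{-s/d-\delta}+(n\eta)^{-2s/(2s+d)}\bigr),
\]
where $c>0$ depends only on $\alpha,\beta,d,\delta$. Without correct
specification, the same bound holds for $\max\{V(0),V(1)\}-\E V(\hat\pi)$, for
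every learner $\hat\pi\in\{0,1\}$.
\end{lemma}

\section{Optimal Retargeting with Unknown Propensities}

Two independent units with the same covariates satisfy
\[
\E[(A_1-A_2)(Y_1-Y_2)\mid X_1=X_2=x]=2\omega(x)\tau(x).
\]
A sum over matched pairs therefore estimates a weighted average of $\tau$. The
weight is the overlap weight $\omega$ times the chance of finding a match. To
evaluate a policy one must undo this weight, which depends on local features of
the design that cannot be estimated well. To learn a well-specified policy one
need not. The task is to choose the comparisons so that small retargeted regret
forces the smallest possible original regret.

\subsection{The Discrete-Covariate Case}

Draw $n'\sim\operatorname{Poisson}(n/2)$ and keep the first $\min(n',n)$
observations, which simplifies the analysis. Let $N_k$ be the number in stratum
$k$. Call a stratum \emph{matched} if both actions occur in it, and let
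$\hat\tau_k$ be its treated-minus-control difference in mean rewards. With
$m=\min(n,K)$, define
\begin{equation}\label{eq:disc}
\hat\pi\in\operatorname*{argmax}_{\pi\in\Pi_0}\sum_{k\text{ matched}}(N_k+n_0)\,\hat\tau_k\,\pi(k),
\qquad n_0=\sqrt{\frac{n}{\eta m}}.
\end{equation}
Thus we drop the unmatched strata and add a pseudo-count to each of the others.
This is a single weighted classification problem.

\begin{theorem}\label{thm:disc}
In the discrete model, let $1\le v\le K$ and
\[
\rd=\sqrt{\frac v{n\eta}}+\frac{\sqrt{vm}}{n\eta}+\frac{\sqrt K\,(vm)^{1/4}}{n\sqrt\eta}.
\]
\begin{enumerate}
\item[(i)] If $\Pi_0$ is well-specified and has VC dimension at most $v$, then
\eqref{eq:disc} satisfies $\E\Reg(\hat\pi)\le C\min(1,\rd)$ for a universal
constant $C$.
\item[(ii)] If $\Pi_0$ shatters $v$ blocks, then $\MM\ge c\min(1,\rd)$, where
$c>0$ depends only on $c_0$.
\end{enumerate}
\end{theorem}

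The theorem holds for all values of $n,K,v,\eta$. When $v$ and $\eta$ are fixed,
it reads
\[
\MM\asymp
\begin{cases}
n^{-1/2},&K\le n^{2/3},\\
K^{3/4}/n,&n^{2/3}\le K\le n,\\
K^{1/2}/n^{3/4},&n\le K\le n^{3/2},\\
1,&K\ge n^{3/2}.
\end{cases}
\]
Compare this with Section~\ref{sec:eval}. Root-$n$ regret tolerates $n^{2/3}$
strata, while root-$n$ evaluation tolerates at most order $\sqrt n\log n$. When
$n\log n\ll K\ll n^{3/2}$, we can learn a policy with vanishing regret even
though policy values admit no uniformly consistent estimator.

\subsection{The Continuous-Covariate Case}

Exact matches are now unavailable. We retarget to pairs that are much closer
than typical nearest neighbors, and we correct the remaining discrepancy by
interpolation. Let
\[
\rc=\eps+n^{-s/(d+2\bar s)}\,\eps^{2\bar s/(d+2\bar s)},\qquad
N=\Bigl\lceil(n^{-s/d}/\eps)^{2/(d+2\bar s)}\Bigr\rceil,\qquad
\vartheta=\eps N^{d/2}.
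\]
These choices give
\begin{equation}\label{eq:balance}
n^{-s/d}N^{-\bar s}\le\vartheta\asymp\rc,
\qquad\text{and}\qquad n^{-s/d}N^{-\bar s}\asymp\vartheta\ \text{ if }N\ge2.
\end{equation}

We use three nested grids. \emph{Regions} are dyadic cubes with side within a
factor of two of $(\log n)^{-2/\min(\alpha,1)}$. \emph{Cells} are dyadic cubes
of side $H\in[n^{-1/d},2n^{-1/d})$. Each cell is divided into $N^d$ equal
\emph{subcells}.

Let $k$ be the dimension of the space of polynomials of degree less than
$\max(\alpha,\beta)$. Fix $k$ small boxes in the unit cube, centered at nodes
where interpolation from this space is uniquely solvable. If the boxes are small
enough, the same holds for any choice of one node per box, and the Lagrange
basis polynomials have uniformly bounded coefficients. Copy these boxes to every
cell. The learner has four steps.

\paragraph{1. Estimate overlap crudely.}
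From the first half of the sample, compute the treated fraction $\bar A$ in each
region and set $\hat\omega=\bar A(1-\bar A)$ there. Set $\hat\omega=1$ if this
is zero or undefined. From the second half, keep a
$\operatorname{Poisson}(n/4)$ number of units, or all of them if there are too
few.

\paragraph{2. Match.}
Number the kept units within each cell in sample order. Call the cell
\emph{matched} if it has at least $2k+2$ units and
\begin{itemize}
\item units $1$ and $2$ lie in the same subcell;
\item units $3,\dots,k+2$ lie one in each box;
\item units $k+3,\dots,2k+2$ lie one in each box and share a common action.
\end{itemize}
Let the polynomial $\hat\phi$ interpolate the actions of the second group, and
let $\hat\mu$ interpolate the rewards of the third. The cell's score is
\[
\Gamma=\bigl(A_1-A_2-\hat\phi(X_1)+\hat\phi(X_2)\bigr)
\bigl(Y_1-Y_2-\hat\mu(X_1)+\hat\mu(X_2)\bigr).
\]

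\paragraph{3. Compare.}
For a set $D$, let $\theta_D(x)$ be the fraction of the volume of $x$'s subcell
that lies in $D$. Define
\begin{align*}
U(D)&=(NH)^d\sum_{\text{matched cells}}
\frac{\ind\{X_1,X_2\in D\}\,\Gamma}{\hat\omega(X_1)\max\{\theta_D(X_1),\vartheta\}},\\
T(\pi,\pi')&=U(\{\pi>\pi'\})-U(\{\pi<\pi'\}).
\end{align*}
Requiring both units to lie in $D$ keeps effects of opposite signs from mixing,
however irregular the decision boundaries are.

\paragraph{4. Select.}
Let $\Pi_1\subseteq\Pi_0$ be a smallest $1/n$-net in $L_1$ of Lebesgue measure.
Return
\begin{equation}\label{eq:cont}
\hat\pi\in\operatorname*{argmin}_{\pi\in\Pi_1}\ \max_{\pi'\in\Pi_1}T(\pi',\pi).
\end{equation}

\begin{theorem}\label{thm:cont}
In the continuous model, the following hold for all large $n$, uniformly in $v$
and $\eta$.
\begin{enumerate}
\item[(i)] If $\Pi_0$ has VC dimension at most $v$, then \eqref{eq:cont}
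satisfies
\[
\E\Reg(\hat\pi)\le C\inf_{\pi\in\Pi_0}\Reg(\pi)+C\rc\log^Cn,
\]
where $C$ depends only on $\alpha,\beta,d,L$. In particular,
$\MM\le C\rc\log^Cn$.
\item[(ii)] If $\Pi_0$ shatters $v$ blocks, then for any fixed $\delta>0$,
\[
\MM\ge c\,n^{-\delta}\min(\rc,v^{-\beta/d}),
\]
where $c>0$ depends only on $\alpha,\beta,d,c_0,\delta$.
\end{enumerate}
\end{theorem}

The bounds match up to $n^{o(1)}$ whenever $\rc\le v^{-\beta/d}$. This says that
a $\beta$-smooth effect of size $\rc$ can change sign from one block to the
next. For a fixed class it is no restriction, and we obtain the exact exponent.

\begin{corollary}\label{cor:exp}
Let $\Pi_0$ be a fixed VC class that contains a policy equal to $1$, and a
policy equal to $0$, on some common cube. Let $\eta\asymp n^{-\kappa}$ with
$0\le\kappa<1$. Then $\MM=n^{-\varrho+o(1)}$, where
\[
\varrho=\min\Bigl\{\frac{1-\kappa}2,\ \frac{s+(1-\kappa)\bar s}{d+2\bar s}\Bigr\}.
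\]
Whenever $s<d/2$, this is strictly larger than
$\min\{s/d,\ 2s(1-\kappa)/(2s+d)\}$, the limit that Lemma~\ref{lem:bench} places
on the exponent for evaluation and for misspecified learning.
\end{corollary}

For example, take $\alpha=\beta=1$ and $d=10$. With fixed overlap, the exponent
is $2/7$ for well-specified learning and at most $1/5$ for evaluation. With
$\eta\asymp n^{-3/5}$, it is $1/5$ for well-specified learning, the same as with
known propensities, and at most $4/35$ for evaluation. In general, the
known-propensity exponent is attainable exactly when $s\ge(1-\kappa)d/2$.
Evaluation at that exponent requires $s\ge d/2$ for every $\kappa$.

\section{Discussion}

\subsection{Variance and Bias}

Retargeting was proposed as a way to reduce variance. With known propensities,
however, inverse propensity weighting already has regret $O(\eps)$. The $\eps$
term in our lower bounds is also proved with known propensities. For the classes
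where the bounds match, variance reduction therefore cannot improve the
worst-case rate. The polynomial gain comes from confounding bias, which is much
smaller on the population of closely matched units.

\subsection{Why the Gain Stops Where It Does}

Correct specification prevents effects of opposite signs from cancelling, but it
allows the effect to vanish anywhere. Both lower bounds exploit this. Most
strata or cells carry a true effect. A few are decoys, with no effect and with
confounding that imitates the opposite sign. Only close comparisons can tell
them apart.

In the discrete model, heavy strata with no effect can also supply many
uninformative comparisons. A constant effect would rule this out, which is why
the threshold here is $n\asymp K^{2/3}$ and not $n\asymp K^{1/2}$.

\subsection{Misspecification and Limitations}

Theorem~\ref{thm:cont}(i) shows that in the continuous model the faster rate
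survives mild misspecification, at the price of a constant multiple of the
approximation error. By Lemma~\ref{lem:bench}, when $s<d/2$ this constant cannot
in general be one for a learner that returns a policy in $\Pi_0$.

Our results concern two actions and worst-case rates without a margin condition.
They do not give efficiency constants for policy parameters. Both learners use
$\eta$, and \eqref{eq:cont} also uses $\alpha$ and $\beta$. The latter learner
searches a net and is designed to establish the rate rather than for practice.

\section{Conclusion}

We determined how well a well-specified policy class can be learned from
observational data in two nonparametric models. When the covariates are too rich
for root-$n$ evaluation, learning can be polynomially easier than evaluation.
The optimal learners compare only units that have close matches, and their
guarantees hold for the entire population.

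\section*{References}
\begingroup\small
\begin{list}{}{\leftmargin1.5em\itemindent-1.5em\itemsep0pt}
\item Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
\item Athey, S. and Wager, S. (2021). Policy learning with observational data. \emph{Econometrica} 89.
\item Bonvini, M., Kennedy, E. H. and Keele, L. J. (2023). Minimax optimal subgroup identification. arXiv:2306.17464.
\item Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014). Optimal algorithms for testing closeness of discrete distributions. \emph{SODA}.
\item Crump, R. K., Hotz, V. J., Imbens, G. W. and Mitnik, O. A. (2009). Dealing with limited overlap in estimation of average treatment effects. \emph{Biometrika} 96.
\item Diakonikolas, I. and Kane, D. M. (2016). A new approach for testing properties of discrete distributions. \emph{FOCS}.
\item Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. \emph{Annals of Statistics} 51.
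\item Hou, Y. and Li, Z. (2026). Minimax rates for pointwise CATE estimation: the role of design smoothness. arXiv:2610.18623.
\item Kallus, N. (2021a). More efficient policy learning via optimal retargeting. \emph{JASA} 116. arXiv:1906.08611.
\item Kallus, N. (2021b). Rejoinder: New objectives for policy learning. \emph{JASA} 116. arXiv:2012.03130.
\item Kennedy, E. H., Balakrishnan, S., Robins, J. M. and Wasserman, L. (2024). Minimax rates for heterogeneous causal effect estimation. \emph{Annals of Statistics} 52.
\item Kitagawa, T. and Tetenov, A. (2018). Who should be treated? Empirical welfare maximization methods for treatment choice. \emph{Econometrica} 86.
\item Li, F., Morgan, K. L. and Zaslavsky, A. M. (2018). Balancing covariates via propensity score weighting. \emph{JASA} 113.
\item Li, S., Li, X. and Luedtke, A. (2021). Discussion of Kallus (2020) and Mo, Qi, and Liu (2020): New objectives for policy learning. \emph{JASA} 116. arXiv:2010.04805.
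\item Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. \emph{Econometrica} 55.
\item Mantel, N. and Haenszel, W. (1959). Statistical aspects of the analysis of data from retrospective studies of disease. \emph{Journal of the National Cancer Institute} 22.
\item Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. \emph{IMS Collections} 2.
\item Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electronic Journal of Statistics} 3.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
\end{list}
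\endgroup

\appendix

\section{Auxiliary Results}

Constants $c,C$ may change from line to line. A class of VC dimension at most
$v$ has an $\epsilon$-net of size at most $(C/\epsilon)^{Cv}$ in $L_1$ of any
probability measure (van der Vaart and Wellner, 1996, Theorem 2.6.4). For
independent centered variables $\xi_k$, symmetrization and Dudley's bound, with
weights proportional to $\xi_k^2$, then give
\begin{equation}\label{eq:max}
\E\sup_{\pi\in\Pi_0}\Bigl|\sum_k\xi_k\pi(k)\Bigr|\le C\Bigl(v\sum_k\Var\xi_k\Bigr)^{1/2}.
\end{equation}

All lower bounds use rewards $Y=\pm1$ and Poisson processes with a random
intensity measure $\Theta$ on the values of $(X,A,Y)$. We write $|\Theta|$ for
its mass and $\Theta_X$ for its $X$-marginal. The first tool is a version of
Assouad's lemma.

\begin{lemma}\label{lem:assouad}
Let $\nu_1,\dots,\nu_v$ be finite measures on disjoint sets $B_1,\dots,B_v$,
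each of mass at least $n\Delta/v$. Draw $\sigma$ uniformly from $\{\pm1\}^v$,
and then draw $\Theta$. Suppose that
\begin{enumerate}
\item[(a)] $\Theta/|\Theta|$ is in the model and makes $\Pi_0$ well-specified,
$|\Theta|\ge100n$, and $\E|\Theta|\le C_0n$;
\item[(b)] for some random set $S$ with $\E\nu_j(S^c)\le\nu_j(B_j)/100$, we have
$\tau\,d\Theta_X=\sigma_j\,d\nu_j$ on $S\cap B_j$;
\item[(c)] flipping one coordinate of $\sigma$ changes the law of the process
given $\sigma$ by at most $1/2$ in total variation.
\end{enumerate}
Then $\MM\ge\Delta/(4000C_0)$.
\end{lemma}

\begin{proof}
Order the points at random and run the learner on the first $n$. If there are
fewer, output any policy. Given $\Theta$ and that there are enough points, the
learner's input is an i.i.d.\ sample from $\Theta/|\Theta|$.

Guess $\sigma_j=+1$ if and only if $\int\hat\pi\,d\nu_j\ge\nu_j(B_j)/2$. By (c),
the guess is wrong with probability at least $1/4$. By Markov's and Chebyshev's
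inequalities, the events $\nu_j(S^c)>\nu_j(B_j)/4$, $|\Theta|>100C_0n$, and
``fewer than $n$ points'' have probabilities at most $0.04$, $0.01$, and $0.02$.
So with probability at least $0.1$ the guess is wrong and none of them occurs.
Then $B_j$ contributes at least $\nu_j(B_j)/(400C_0n)$ to the regret. Sum over
$j$.
\end{proof}

Write $h^2(M,M')=\int(\sqrt{dM}-\sqrt{dM'})^2$. This is subadditive over
products, and $h$ bounds the total variation distance.

\begin{lemma}\label{lem:hell}
Let $q_\pm\ge0$ be random functions with $\int q_\pm\le3$, and define their
moments $m_r^\pm(z_1,\dots,z_r)=\E\prod_{i\le r}q_\pm(z_i)$. Suppose that
$q_+\ge f_0/2$ with probability at least $1/2$, for a probability density $f_0$.
Let $M_\pm$ be the law of the Poisson process with random intensity
$\lambda q_\pm$, where $\lambda\le1$. Then for each integer $R\ge1$,
\[
h^2(M_+,M_-)\le C_R(\lambda Q+\lambda^{R+1}),\qquad
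Q=\max_{1\le r\le R}\int\frac{(m_r^+-m_r^-)^2}{f_0^{\otimes r}}.
\]
\end{lemma}

\begin{proof}
The density of observing exactly the ordered points $z_1,\dots,z_r$ is
$(\lambda^r/r!)\,\E[e^{-\lambda\int q}\prod_iq(z_i)]$. For $r\le R$, expand the
exponential to order $R-r$. This writes $M_+-M_-=D+D'$, where
\[
D(z_1,\dots,z_r)=\sum_{j=0}^{R-r}\frac{(-1)^j\lambda^{r+j}}{r!\,j!}
\int(m_{r+j}^+-m_{r+j}^-)\,dz_{r+1}\cdots dz_{r+j}.
\]
The term $D'$ contains the Taylor remainders and all configurations of more than
$R$ points, so $\int|D'|\le C_R\lambda^{R+1}$.

On $r\le R$ points we have $M_+\ge c_R\lambda^rf_0^{\otimes r}$. By
Cauchy--Schwarz, integrating out variables does not increase the quantity
defining $Q$. Since $m_0^+=m_0^-$, we get $\int D^2/M_+\le C_R\lambda Q$.
Finally, $(\sqrt{M_+}-\sqrt{M_-})^2$ is at most $4D^2/M_+$ where $|D'|\le|D|$,
and at most $2|D'|$ elsewhere.
\end{proof}

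\section{Omitted Proofs}

\subsection{Proof of Lemma \ref{lem:bench}}

Fix a smooth nonzero $b$ supported inside the unit cube, with $|b|\le1$ and
$\int b=0$. Tile $[0,1]^d$ by cells of side $H$ and copy $b$ to each. Put
$\delta_1=cH^\alpha$ and $\delta_2=cH^\beta$. Given a sign $\sigma$, draw
independently in each cell a uniform sign $\xi$ and, independently of it, a pair
$(p,\zeta)\in[1,5/4]\times\{\pm1\}$ as specified below.

Controls have intensity $200np$ and $\mu_0=0$. Treated units have intensity
$600n\eta(p+\delta_1\xi b)$ and $\mu_1=\delta_2\xi\zeta b/(p+\delta_1\xi b)$.
The odds of treatment are $3\eta(1+\delta_1\xi b/p)$, so for small $c$ the
normalized law is in the model. Since $\int b=0$,
\begin{equation}\label{eq:ate}
\int\tau\,d\Theta_X=-200n\,\delta_1\delta_2\sum_{\text{cells}}\zeta\int_{\text{cell}}\frac{b^2}{p+\delta_1\xi b}.
\end{equation}

\emph{First term.} Take $H^d\asymp n^{-1-\delta}$ and an integer $R>1/\delta$.
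Let $(p,\zeta)=(1+\ell j,\ \sigma(-1)^j)$, where $\ell=1/(4R+4)$ and
$j\sim\operatorname{Bin}(R+1,1/2)$. Then $\E[\zeta p^i]=0$ for $i\le R$, so the
first $R$ moments of a cell's intensity do not depend on $\sigma$. Apply
Lemma~\ref{lem:hell} to each cell, with $\lambda=200nH^d$ and $Q=0$. The two
laws of the whole process have $h^2=O(n^{1-R\delta})\to0$. On the other hand,
for $|u|\le1/2$,
\[
\sigma\,\E\frac{\zeta}{p+u}=\frac{(R+1)!\,(\ell/2)^{R+1}}{\prod_{j=0}^{R+1}(1+\ell j+u)}\ge c.
\]
By \eqref{eq:ate} and Chebyshev's inequality, $-\sigma(V(1)-V(0))\ge cH^s$ with
probability tending to one.

\emph{Second term.} Take $(p,\zeta)=(1,\sigma)$, so that
$-\sigma(V(1)-V(0))\ge cH^s$ always. Let $H$ be a small constant times
$(n\eta)^{-2/(2s+d)}$. Controls carry no information. The number of treated
units in a cell is Poisson with mean $\lambda=600n\eta H^d\le1$. Given $r$ of
them, their density relative to the uniform law is
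$\E_\xi\prod_i\{1+\xi b(x_i)(\delta_1+\sigma y_i\delta_2)\}\ge2^{-r}$.

The part of this density that is odd in $\sigma$ vanishes for $r\le1$. For
$r\ge2$ it is odd in both $\delta_1$ and $\delta_2$, hence at most
$C^r\delta_1\delta_2$ in absolute value. Summing over cells gives
$h^2\le CH^{-d}\lambda^2H^{2s}\le1/4$.

In both cases, every test of $\sigma$ errs with probability at least $1/4$. As
in Lemma~\ref{lem:assouad}, the process has at least $n$ points with probability
at least $0.98$. The sign of an estimate, or the choice of a constant policy,
gives a test. Its expected loss is therefore at least $cH^s$.\qed

\subsection{Proof of Theorem \ref{thm:disc}}

Put $G=\sqrt{vm}/\eta$, so that $\rd=\eps+(G+\sqrt{KG})/n$.

\paragraph{Part (i).}
Since $\Prb(n'>n)\le e^{-cn}$, we may assume that all $n'$ observations are
available. The strata are then independent. Let $\lambda_k=n\Prb(X=k)/2$, let
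$I_k$ indicate a match, and let $Z_k=I_k(N_k+n_0)\hat\tau_k$.

Fix a stratum and drop its index. Its treated and control counts $T_1,T_0$ are
independent Poisson variables with means $\lambda\phi$ and $\lambda(1-\phi)$.
Hence
\[
c\min(1,\lambda\eta)\min(1,\lambda)\le\E I\le\min(1,\lambda).
\]
Also $\E[IT_1]=\lambda\phi\,\Prb(T_0>0)\ge\lambda\phi\,\E I$, and likewise for
$T_0$. So $\E Z=W\tau$, where $W=\E[I(N+n_0)]\ge(\lambda+n_0)\E I$.

For the variance, use $\E T_a^2\le\lambda+\lambda^2$ and
$\E[\ind\{T_a>0\}/T_a]\le\min\{1,2/(\lambda\eta)\}$. These give
\begin{align*}
\E\Var(IN\hat\tau\mid T_0,T_1)&\le\E\Bigl[I\Bigl(3N+\frac{T_0^2}{T_1}+\frac{T_1^2}{T_0}\Bigr)\Bigr]\le\frac{C\lambda}\eta,\\
\Var(IN)&\le2\lambda+2\E[(1-I)N^2]\le2\lambda+4(\lambda+\lambda^2)e^{-\lambda\eta}\le\frac{C\lambda}\eta.
\end{align*}
Moreover, $\sum_k\Var(n_0I_k\hat\tau_k)\le4n_0^2m=4n/\eta$. Thus
$\sum_k\Var Z_k\le Cn/\eta$.

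Let $e_k=|\tau(k)|\,|\hat\pi(k)-\pi^*(k)|\le2$. Comparing $\hat\pi$ with a
zero-regret member of $\Pi_0$ and applying \eqref{eq:max} gives
\[
\E\sum_kW_ke_k\le C\sqrt{vn/\eta}=Cn\eps=Cn_0\eta G.
\]
We split the strata into three groups.
\begin{itemize}
\item If $\lambda_k\ge1/\eta$, then $W_k\ge c\lambda_k$. This group has
$\E\sum\lambda_ke_k\le Cn\eps$.
\item If $1\le\lambda_k<1/\eta$, then $W_k\ge cn_0\eta\lambda_k$. This group has
$\E\sum\lambda_ke_k\le CG$.
\item If $\lambda_k<1$, then $W_k\ge cn_0\eta\lambda_k^2$. By Cauchy--Schwarz,
this group has
$\E\sum\lambda_ke_k\le(2K\,\E\sum\lambda_k^2e_k)^{1/2}\le C\sqrt{KG}$.
\end{itemize}
Since $\Reg(\hat\pi)=(2/n)\sum_k\lambda_ke_k\le2$, part (i) follows.

\paragraph{Part (ii).}
Note that treatment odds in $[3\eta/2,\,9/8]$ satisfy the overlap condition.

First use one stratum from each block. Give it control intensity $100n/v$, odds
$3\eta$, $\mu_0=0$, and $\mu_1=\sigma_jt$ with $t=c\min(1,\eps)$. Flipping
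$\sigma_j$ gives $h^2\le Cn\eta t^2/v\le1/4$. Lemma~\ref{lem:assouad} yields
$\MM\ge c\min(1,\eps)$. If $c_0K<2v$, then $(G+\sqrt{KG})/n\le C\eps^2$ and we
are done.

Otherwise use $\lceil c_0K/v\rceil-1$ strata from each block. Give one leftover
stratum intensity $100n$, odds $1$, and $\mu_0=\mu_1=0$. Give the others zero
mass. For a small constant $c_1$, set
\[
\lambda=c_1\frac{\min\{n,\max(G,\sqrt{KG})\}}K,\qquad \ell=3\eta\lambda,\qquad
\rho=\frac mK,\qquad \theta=\frac1{500},\qquad w=1-2\theta-3\theta\rho.
\]
Then $K\lambda\le n$ and $K\min(\lambda,\lambda^2)\le c_1G$. Also
$\eta\lambda\le c_1$, because $\eta G\le K$. In a block with sign $\sigma$, each
used stratum independently takes one of six states:
\begin{center}
\begin{tabular}{lccccc}\toprule
&&\multicolumn{2}{c}{Intensity}\\
State&Probability&Control&Treated&$\mu_0$&$\mu_1$\\\midrule
Signal&$w$&$\lambda$&$\ell$&$0$&$\sigma\theta/w$\\
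Decoy, $y\in\{-1,1\}$&$\theta$ each&$\lambda$&$\ell(1-\sigma y/2)$&$y$&$y$\\
Heavy, $y\in\{-1,0,1\}$&$\theta\rho$ each&$\max(\lambda,1)$&$1$&$y$&$y$\\\bottomrule
\end{tabular}
\end{center}
All odds are admissible. The effect has the sign of its block or is zero, so
$\Pi_0$ is well-specified. We have $\E|\Theta|\le C(n+K\lambda+K\rho)\le Cn$ and
$w\ge0.99$. Conditions (a) and (b) of Lemma~\ref{lem:assouad} therefore hold,
with $S$ the set of signal strata and $\Delta=cK\lambda/n$. This is the required
order, so it remains to check (c).

Let $P_{u,y}$ be the law of the counts of rewards $+1$ and $-1$ in an arm with
intensity $u$ and mean reward $y$. Let $O$ be the point mass at no observations,
and let $U_y$ be the law of a single observation with mean $y$. For a signed
measure $Q$ supported where $P_{1,y}>0$, put $\|Q\|_y^2=\sum Q^2/P_{1,y}$.
Suppose that $u\le1$ and that $y'=y$ or $y=0$. On records with $i$ observations,
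$P_{u,y'}\le e(2u)^iP_{1,y}$. Hence
\begin{equation}\label{eq:poi}
\|P_{u,y'}-O\|_y\le Cu,\qquad \|P_{u,y'}-O-u(U_{y'}-O)\|_y\le Cu^2.
\end{equation}

Let $M_\sigma$ be the joint law of one stratum's control and treated records.
The heavy states cancel in the difference, so
$M_+-M_-=\sum_{y\in\{-1,0,1\}}P_{\lambda,y}\otimes Q_y$, where
\[
Q_0=w(P_{\ell,\theta/w}-P_{\ell,-\theta/w}),\qquad
Q_y=-\theta y(P_{3\ell/2,y}-P_{\ell/2,y})\quad(y=\pm1).
\]
By \eqref{eq:poi}, $\|Q_y\|_y$ and $\|Q_y\|_0$ are at most $C\ell$. The
first-order term of $Q_0$ is $\theta\ell(U_1-U_{-1})$, and that of $Q_1+Q_{-1}$
is its negative. So $\|\sum_yQ_y\|_0\le C\ell^2$.

If $\lambda\ge1$, then $M_-\ge\theta\rho\,P_{\lambda,y}\otimes P_{1,y}$ for each
$y$. Therefore $\sum(M_+-M_-)^2/M_-\le C\ell^2/\rho$. If $\lambda<1$, then
$M_-\ge\theta\rho\,P_{1,0}\otimes P_{1,0}$, and we write
\[
M_+-M_-=\sum_y(P_{\lambda,y}-O)\otimes Q_y+O\otimes\sum_yQ_y.
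\]
Since $\ell\le\lambda$, this gives $\sum(M_+-M_-)^2/M_-\le C\lambda^2\ell^2/\rho$.
In both cases $h^2(M_+,M_-)\le C\eta^2\min(\lambda,\lambda^2)^2/\rho$.

Summing over the at most $K/v$ used strata of a block gives
\[
h^2\le C\{K\min(\lambda,\lambda^2)/G\}^2\le Cc_1^2.
\]
This proves (c) for small $c_1$.\qed

\subsection{Proof of Theorem \ref{thm:cont}(i)}

We may assume that $n\eta$ exceeds any fixed power of $\log n$, since otherwise
the bound is trivial for large $C$. We may also ignore the truncation of the
Poisson sample, which has probability at most $e^{-cn}$.

For large $n$, $\operatorname{logit}\phi$ varies by at most $1$ on each region,
so $\omega$ varies there by at most a factor of $e$. By Chernoff's bound, with
probability at least $1-1/n$ we have $\hat\omega\asymp\omega$ everywhere. We
condition on a first half-sample for which this holds. The cells are then
independent.

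\emph{Interpolation error.} In a matched cell, let $Jf$ interpolate a function
$f$ at the covariates of the second or third group. Put
\[
\rho(f)=(f-Jf)(X_1)-(f-Jf)(X_2).
\]
Suppose $f$ has smoothness $\gamma\in\{\alpha,\beta\}$, with top-order H\"older
constant $M$ on the cell. Subtracting its Taylor polynomial does not change
$\rho(f)$. The remainder is at most $CMH^\gamma$, and it changes by at most
$CMH^\gamma N^{-\min(\gamma,1)}$ across a subcell. Each Lagrange basis
polynomial changes by at most $C/N$ across a subcell. So
$|\rho(f)|\le CMH^\gamma N^{-\min(\gamma,1)}$.

Every derivative of positive order of the logistic function is bounded by a
constant times its first derivative. By the chain rule, we can therefore take
$M\le C\omega\log^Cn$ for $f=\phi$, with $\omega$ evaluated anywhere in the
cell. Thus
\begin{equation}\label{eq:rho}
|\rho(\phi)|\le C\omega H^\alpha N^{-\min(\alpha,1)}\log^Cn,\qquad
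|\rho(\mu_a)|\le CH^\beta N^{-\min(\beta,1)}.
\end{equation}

\emph{Mean of a score.} Condition on the covariates in a matched cell and on the
common action $a$ of the third group. The three groups are independent. We have
$\operatorname{Cov}(A,Y\mid X)=\omega\tau$ and $\E[Y\mid X]=\mu_a+(\phi-a)\tau$.
With subscripts denoting evaluation at $X_1$ and $X_2$, the conditional mean of
$\Gamma$ is therefore
\[
\{\omega_1+\rho(\phi)(\phi_1-a)\}\tau_1+\{\omega_2-\rho(\phi)(\phi_2-a)\}\tau_2+\rho(\phi)\rho(\mu_a).
\]
By \eqref{eq:rho}, both braces are positive and of order $\omega$ for large $n$.
So the first-order error in $\hat\phi$ only changes the weights. By
\eqref{eq:balance}, the last term is at most $C\omega\vartheta\log^Cn$ in
absolute value.

\emph{Mean of $U(D)$.} A cell has at least $2k+2$ units with probability at
least $c$. Given this, the first $2k+2$ are i.i.d.\ with covariate density of
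order $H^{-d}$. The conditions on the second and third groups hold with
probability at least $c$, because one action has probability at least $1/(1+e)$
throughout the cell.

In the term containing $\tau_1$, integrate out everything except $X_1$, and
treat $\tau_2$ likewise. The partner ranges over a set of volume
$\theta_D(H/N)^d$. The resulting weight is of order
\[
(NH)^d\cdot H^{-2d}\cdot\frac{\theta_D(H/N)^d}{\max(\theta_D,\vartheta)}=\min(1,\theta_D/\vartheta).
\]
The same calculation bounds the remaining term. Hence
\begin{equation}\label{eq:mean}
\Bigl|\E U(D)-\int_Dw_D\,\tau\,dx\Bigr|\le C\vartheta\log^Cn
\quad\text{for some }w_D\asymp\min(1,\theta_D/\vartheta).
\end{equation}
The set $\{x\in D:\theta_D(x)<\vartheta\}$ has volume at most $\vartheta$.

\emph{Fluctuations.} The score is bounded, and it vanishes if units
$1,\dots,k+2$ all have the same action. Its conditional second moment is thus at
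most $C\omega$. Both members of the pair fall in the part of $D$ within a given
subcell with probability at most $C\theta_D^2N^{-2d}$. There are $(N/H)^d$
subcells, so
\[
\Var U(D)\le C(NH)^d/\eta\le C\vartheta^2/v.
\]
Each cell's term is at most $C(NH)^d/(\eta\vartheta)\le C\vartheta/v$ in
absolute value. Since $\log|\Pi_1|\le Cv\log n$, Bernstein's inequality and a
union bound show that, with probability at least $1-1/n$,
\begin{equation}\label{eq:dev}
|T(\pi,\pi')-\E T(\pi,\pi')|\le C\vartheta\log n\qquad\text{for all }\pi,\pi'\in\Pi_1.
\end{equation}

\emph{Regret.} Choose $\pi^\circ\in\Pi_1$ with
$\Reg(\pi^\circ)\le\inf_{\Pi_0}\Reg+C/n$. For any $\pi\in\Pi_1$,
\[
\tau(\pi^\circ-\pi)=|\tau|\,|\pi-\pi^*|-|\tau|\,|\pi^\circ-\pi^*|.
\]
The weights in \eqref{eq:mean} are bounded above. They are bounded below on
$\{\pi\ne\pi^\circ\}$ outside a set of volume at most $2\vartheta$. The regret
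that $\pi$ incurs on $\{\pi=\pi^\circ\}$ is at most $\Reg(\pi^\circ)$. Since
$p\asymp1$, \eqref{eq:mean} and \eqref{eq:dev} give
\[
T(\pi^\circ,\pi)\ge c\Reg(\pi)-\Xi,\qquad \Xi=C\Reg(\pi^\circ)+C\vartheta\log^Cn.
\]
As $T$ is antisymmetric, $\max_\pi T(\pi,\pi^\circ)\le\Xi$. By
\eqref{eq:cont}, it follows that $T(\pi^\circ,\hat\pi)\le\Xi$. Hence
$c\Reg(\hat\pi)\le2\Xi$. The excluded events add $O(1/n)$ to the expected
regret.\qed

\subsection{Proof of Theorem \ref{thm:cont}(ii)}

We first build the decoys on the unit cube. Put $\bar\eta=2\eta$. For
$z=(x,a,y)$ and numbers $u,g,\tau$, let
\[
f(z;u,g,\tau)=\{\bar\eta(1+u)\}^a\{1-\bar\eta(1+u)\}^{1-a}\,\frac{1+y(g+a\tau)}2,
\qquad f_0(z)=f(z;0,0,0).
\]
This is the law of $(A,Y)$ with propensity $\bar\eta(1+u)$, baseline $g$, and
effect $\tau$. Checking $a=0$ and $a=1$ separately gives
\begin{equation}\label{eq:op}
f(z;0,0,\tau)=(1+\tau\mathcal D)f(z;u,g,0)\big|_{u=g=0},\qquad
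\mathcal D=(1-\bar\eta)\partial_u\partial_g+\bar\eta\,\partial_g.
\end{equation}
So at a single point, a signed mixture of laws with no effect can imitate a true
effect. The next lemma does this at several points at once, except where the
points are unusually close.

Fix $\delta_1,\delta_2\in(0,1/2]$. A \emph{decoy} is a triple $(p,u,g)$ of
functions on the unit cube. Here $p$ is measurable with values in $[3/4,5/4]$,
and $u,g$ are supported in $[1/8,7/8]^d$ with $\|u\|_\alpha\le\delta_1$ and
$\|g\|_\beta\le\delta_2$. The $r$th moment of a signed measure $\Lambda$ on
decoys is
\[
m_r^\Lambda(z_1,\dots,z_r)=\int\prod_{i\le r}p(x_i)\,F(u,g)\,d\Lambda,
\qquad F(u,g)=\prod_{i\le r}f(z_i;u(x_i),g(x_i),0).
\]

\begin{lemma}\label{lem:decoy}
Fix $R\ge1$ and let $N\ge2$. For $i\le r\le R$ there are functions
$\chi_i=\chi_i(x_1,\dots,x_r)\in[0,1]$ with
$\int(1-\chi_i)\le CN^{-d}\log^RN$ and the following property. Let $\tau$ be
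supported in $[1/4,3/4]^d$, and suppose that
\[
\epsilon:=\frac{\|\tau\|_\infty N^{\bar s}\log^RN}{\delta_1\delta_2}\le1.
\]
Then there is a signed measure $\Lambda$ on decoys, with total variation norm at
most $C\epsilon$, such that
\begin{equation}\label{eq:target}
m_r^\Lambda=\prod_{i\le r}f(z_i;0,0,\chi_i\tau(x_i))-\prod_{i\le r}f_0(z_i)
\qquad(0\le r\le R).
\end{equation}
The constant $C$ depends only on $R,\alpha,\beta,d$.
\end{lemma}

\begin{proof}
\emph{Step 1: elementary moments.} Fix $1\le r\le R$ and functions
$h_1,\dots,h_r$ bounded by $1$. Fix at most $R$ functions $u_j$ and at most $R$
functions $g_j$ that satisfy the decoy constraints. Consider
\[
p=t_0\Bigl(1+\sum_it_ih_i\Bigr),\qquad u=\sum_j\xi_ju_j,\qquad g=\sum_j\zeta_jg_j.
\]
This is a decoy when $|t_0-1|\le1/10$ and the other parameters are at most
$1/(10R)$ in absolute value.

For $0\le r'\le R$, the integrand of the $r'$th moment is a polynomial of degree
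at most $R$ in each parameter. Its coefficient of
$t_0^r\prod_it_i\prod_j\xi_j\prod_j\zeta_j$ vanishes unless $r'=r$. For $r'=r$,
it is $r!$ times the symmetrization in $z_1,\dots,z_r$ of
\begin{equation}\label{eq:elem}
\prod_ih_i(x_i)\cdot\Bigl(\prod_j\partial_{u_j}\prod_j\partial_{g_j}\Bigr)F\Big|_{u=g=0},
\end{equation}
where $\partial_{u_j}$ and $\partial_{g_j}$ are directional derivatives. This
coefficient is a fixed linear combination of the polynomial's values on a
product grid in the allowed range.

So the symmetrization of \eqref{eq:elem} is the $r$th moment of a signed measure
of norm at most $C$ whose other moments of order $0,\dots,R$ vanish.
Complex-valued $h_i,u_j,g_j$ are allowed as well: expand by multilinearity and
take the real part at the end.

\emph{Step 2: the cutoffs.} Take a smooth $\chi\ge0$, supported in an annulus,
such that $\sum_{l\ge0}\chi(2^lx)=1$ for $0<|x|\le\sqrt d$. For nonnegative
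integers $\boldsymbol l=(l_j)_{j\ne i}$ with sum $|\boldsymbol l|$, put
\[
\chi_{i,\boldsymbol l}=\prod_{j\ne i}\chi(2^{l_j}(x_i-x_j)),\qquad
\chi_i=\sum_{|\boldsymbol l|\le\log_2N}\chi_{i,\boldsymbol l}.
\]
The sum over all $\boldsymbol l$ equals $1$ almost everywhere, and
$\int\chi_{i,\boldsymbol l}\le C2^{-d|\boldsymbol l|}$. This gives the bound on
$\int(1-\chi_i)$.

\emph{Step 3: interpolating functions.} Let $\psi$ be smooth, compactly
supported away from the origin, and equal to $1$ on the support of $\chi$. Let
$\Psi(x)=\psi(x)x/|x|^2$. Let $b_0$ be smooth, supported in $[1/8,7/8]^d$, and
equal to $1$ on $[1/4,3/4]^d$. For $\gamma\in\{\alpha,\beta\}$, define
\[
G^\gamma_{i,\boldsymbol l}(x)=b_0(x)\prod_{j\ne i}
\begin{cases}
\psi(2^{l_j}(x-x_j)),&\gamma\le1,\\
\bigl\langle2^{l_j}(x-x_j),\ \Psi(2^{l_j}(x_i-x_j))\bigr\rangle,&\gamma>1.
\end{cases}
\]
Whenever $\tau(x_i)\chi_{i,\boldsymbol l}\ne0$, this function equals $1$ at
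$x_i$ and $0$ at every other $x_j$.

Say that a function of $(x,x_1,\dots,x_r)$ has \emph{cost} at most $M$ if it is
an integral, against a complex measure of norm at most $M$, of products
$e(x)\prod_jh_j(x_j)$ with $\|e\|_\gamma\le1$ and $|h_j|\le1$. Costs multiply, up
to a constant. By Fourier inversion, $\chi(2^l(x_i-x_j))$ and the coordinates of
$\Psi(2^l(x_i-x_j))$ have cost at most $C$, with $e=1$. For $\gamma\le1$,
\[
\psi(2^l(x-x_j))=\int\hat\psi(\xi)\,e^{\mathrm i2^l\xi\cdot x}e^{-\mathrm i2^l\xi\cdot x_j}\,d\xi,
\qquad \|e^{\mathrm i2^l\xi\cdot x}\|_\gamma\le C(1+|\xi|)2^{l\gamma},
\]
so this factor has cost at most $C2^{l\gamma}$. For $\gamma>1$, each factor is
linear in $x$ and has cost at most $C2^l$. Hence, for
$|\boldsymbol l|\le\log_2N$, the function $G^\gamma_{i,\boldsymbol l}$ has cost
at most $CN^{\min(\gamma,1)}$, with every $e$ supported in $[1/8,7/8]^d$.

\emph{Step 4: assembly.} By \eqref{eq:op}, the right side of \eqref{eq:target}
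is
\[
\sum_{\varnothing\ne I\subseteq\{1,\dots,r\}}\ \prod_{i\in I}
\Bigl(\tau(x_i)\sum_{|\boldsymbol l|\le\log_2N}\chi_{i,\boldsymbol l}\,\mathcal D_i\Bigr)F\Big|_{u=g=0},
\]
where $\mathcal D_i$ acts on the $i$th factor of $F$. By the interpolation
property, we may replace the derivative in $u(x_i)$ by the derivative of $F$ in
the $u$-direction $G^\alpha_{i,\boldsymbol l}$. Likewise, the derivative in
$g(x_i)$ becomes the derivative in the $g$-direction
$G^\beta_{i,\boldsymbol l}$.

Insert the representations from Step 3 and rescale the directions by $\delta_1$
and $\delta_2$. The directions no longer depend on $x_1,\dots,x_r$, so the
display becomes an integral of terms of the form \eqref{eq:elem}. Each $i\in I$
contributes a factor of at most
$C\|\tau\|_\infty N^{\bar s}\log^RN/(\delta_1\delta_2)=C\epsilon$ to the total
weight. Since $I$ is nonempty and $\epsilon\le1$, the total weight is at most
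$C\epsilon$.

The right side of \eqref{eq:target} is symmetric in $z_1,\dots,z_r$, so Step 1
realizes it as an $r$th moment. Adding the resulting measures over
$r=1,\dots,R$ gives $\Lambda$. All decoys used are indexed by finitely many
discrete labels and Fourier frequencies, so $\Lambda$ is well defined.
\end{proof}

We now prove the theorem. Fix a smooth nonzero $b$ with values in $[0,1]$,
supported in $[1/4,3/4]^d$. Except where we say otherwise, the intensity is
$200nf_0$.

Suppose first that $N=1$, so that $\rc\asymp\eps$. On each block $B_j$, let
$\tau$ be a rescaled copy of $\sigma_jtb$, with $t=c\min(\eps,v^{-\beta/d})$.
This law is in the model, and flipping $\sigma_j$ gives
$h^2\le Cn\eta t^2/v\le1/4$. Lemma~\ref{lem:assouad} gives $\MM\ge ct$.

Now suppose that $N\ge2$. Then $n^{-s/d}>\eps$, so $s<d/2$, $v\le n$, and
$N\le n$. Fix an integer $R>1/\delta$ and set
\[
H=n^{-(1+\delta)/d},\quad \lambda=200nH^d,\quad \delta_1=cH^\alpha,\quad
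\delta_2=cH^\beta,\quad t=\frac{H^sN^{-\bar s}}{\log^{R+1}n}.
\]
Pack each block with cells of side $H$. For large $n$ they cover a constant
fraction of it. Let $\Lambda_\pm$ be given by Lemma~\ref{lem:decoy} for
$\tau=\pm tb$. Their norms are $O(1/\log n)$ and their total masses are zero.
Put $w=(1+\|\Lambda_+\|+\|\Lambda_-\|)^{-1}$, which is at least $0.99$ for large
$n$.

In a block with sign $\sigma$, each cell independently receives the intensity
$\lambda q$, in coordinates that rescale it to the unit cube. With probability
$w$ it is a signal cell, with $q=f(z;0,0,\sigma tb(x))$. Otherwise it is a decoy
cell, with $q=p(x)f(z;u(x),g(x),0)$. The decoy is drawn according to
\[
w(|\Lambda_+|+|\Lambda_-|-\Lambda_\sigma),
\]
which is a nonnegative measure of mass $1-w$.

The normalized covariate density lies in $[3/5,5/3]$, and
$\phi\in[\eta,3\eta]$. The functions in different cells have supports at least
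$H/4$ apart, and $t=o(H^\beta)$. So the H\"older constraints hold if the
constant in $\delta_1,\delta_2$ is small. The effect has the sign of its block
or is zero, so $\Pi_0$ is well-specified. Conditions (a) and (b) of
Lemma~\ref{lem:assouad} hold, with $S$ the union of the signal cells and
$\Delta=ct$.

It remains to check (c). By \eqref{eq:target}, for $r\le R$ the moments of a
cell satisfy
\[
m_r^+-m_r^-=w\sum_{\sigma=\pm1}\sigma\Bigl\{\prod_if(z_i;0,0,\sigma tb(x_i))-\prod_if(z_i;0,0,\sigma\chi_itb(x_i))\Bigr\}.
\]
Since $f(z;0,0,\tau)=f_0(z)(1+ay\tau)$, this is at most
$Ct\sum_ia_i(1-\chi_i)\,f_0^{\otimes r}$ in absolute value. Under $f_0$, the
action is independent of $x$ and has mean $2\eta$. So Lemma~\ref{lem:hell}
applies with $Q\le C\eta t^2N^{-d}\log^Rn$.

A block has at most $H^{-d}/v$ cells. Flipping its sign therefore gives
\[
h^2\le C\frac{n\eta}v\,t^2N^{-d}\log^Rn+Cn^{1-R\delta}
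=C\frac{t^2}{\vartheta^2}\log^Rn+Cn^{1-R\delta}.
\]
This tends to zero by \eqref{eq:balance}, which proves (c). Hence $\MM\ge ct$.
Finally, $H^s\ge n^{-s/d-\delta/2}$, so \eqref{eq:balance} gives
$t\ge cn^{-\delta}\rc$.\qed

\subsection{Proof of Corollary \ref{cor:exp}}

Apply Theorem~\ref{thm:cont}(i) with the VC dimension of $\Pi_0$, and part (ii)
with one block and every $\delta>0$. This gives the exponent $\varrho$.

The second entry of the minimum defining $\varrho$ is a convex combination of
$s/d$ and $(1-\kappa)/2$ with positive weights. If $s/d<(1-\kappa)/2$, it
follows that $\varrho>s/d$. Otherwise $\varrho=(1-\kappa)/2$, which exceeds
$2s(1-\kappa)/(2s+d)$ because $s<d/2$.\qed

\end{document}
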